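# On the Minimum Number of Nonlinear Constraints in Exact Single-Unit Commitment Formulations with Ramping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *single-unit commitment problem* (1UC) asks for the cheapest schedule of a thermal unit over $n$ periods, under output, ramp, start-up, shut-down and minimum up- and down-time limits. Bacci, Frangioni, Gentile and Tavlaridis-Gyparakis described its convex hull, for any convex generation cost, by a Dynamic Programming (DP) formulation with $O(n^3)$ perspective terms. We strengthen their theorem by determining how many nonlinear constraints are needed when auxiliary variables and linear constraints are free. We consider a fixed unit whose two ramp limits are either equal and smaller than its output range, or sum to at most that range. For every strictly convex cost, with one cost variable per period, the minimum is $\Theta(n^3)$ among formulations made of second-order cones of any dimension and convex cones of bounded dimension. If the ramp condition also holds with the start-up and shut-down limits in place of the maximum output, the DP formulation attains *exactly* the minimum among formulations made of second-order and three-dimensional cones. For strictly convex quadratic costs summed over $m$ blocks of nearly equal length, the minimum number of second-order cones is $\Theta(mn^2)$, for every $1\le m\le n$.

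*Key words:* Unit Commitment problem, Ramp Constraints, Extended Formulations, Convex Costs, Lower Bounds

## 1. Introduction

The Unit Commitment (UC) problem decides which power plants operate in each period of a planning horizon, and how much they produce. Most of its constraints involve a single unit. The convex hull of the schedules of one unit is therefore the natural building block of a strong formulation, and its size determines whether it can be used in practice.

Bacci et al. [2] gave an exact description of this hull for thermal units with all the usual operational limits and a convex generation cost. It has one perspective term for each possible interval of operation and each period in that interval, hence $O(n^3)$ terms. Since this is too large in their experiments, they also study smaller aggregated models, which are weaker. This leaves open whether a better aggregation, further valid inequalities, or a different conic model could be both small and exact.

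In this work we show that the number of nonlinear constraints cannot be reduced in order of magnitude, and for a natural class of units not at all. The results concern a fixed unit satisfying a condition on its ramp limits (Assumption 1). For equal ramp limits, the condition only says that the ramp constraints are not redundant. Any finite number of auxiliary variables and linear constraints is allowed.

- For any strictly convex cost and one cost variable per period, $\Theta(n^3)$ cones are necessary and sufficient, if each is a second-order cone or has bounded dimension. Semidefinite constraints are covered too, each counting as the cube of its order (Theorem 1(i)).
- If, in addition, the start-up and shut-down limits are large enough, the minimum number of second-order and three-dimensional cones is exactly the number used by the DP formulation. Without minimum up-time restrictions this is $\binom{n+2}{3}$ (Theorem 1(ii)).
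- For strictly convex quadratic costs aggregated into $m$ cost variables, $\Theta(mn^2)$ second-order cones are necessary and sufficient (Theorem 2). For $m=1$, this shows that the $O(n^2)$ nonlinear constraints in Theorem 1 of [2] are optimal in order.

The upper bounds are those of [2]; the contribution is the matching lower bounds. They rest on perturbations of a perspective cut that remain tight on many intervals of operation at once. No single perturbation that we use separates all the intervals. We therefore nest perturbations at different scales, and show that one cone is responsible for the curvature of the hull at all of them.

Section 2 defines the problem and the class of formulations, and Section 3 discusses earlier work. Section 4 recalls the DP formulation. Section 5 treats one cost variable per period, and Section 6 treats aggregated costs. Section 7 lists what remains open.

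## 2. The Single-Unit Commitment Problem

Let $T=\{1,\dots,n\}$. A unit has output limits $0\le l<u$, ramp limits $\Delta^+,\Delta^->0$, start-up and shut-down limits $\bar l,\bar u\in[l,u]$, and minimum up- and down-times $\tau^+,\tau^-\ge1$. Its generation cost $f$ is convex and continuous on $[l,u]$.

A *run* is an interval $[h,k]\subseteq T$ with $k-h+1\ge\tau^+$. Its outputs must satisfy
$$
l\le p_t\le u\ \ (h\le t\le k),\qquad p_h\le\bar l,\qquad p_k\le\bar u,\qquad -\Delta^-\le p_{t+1}-p_t\le\Delta^+\ \ (h\le t<k). \tag{1}
$$
A *schedule* is a family of runs, separated by at least $\tau^-$ off periods, together with their outputs. We set $p_t=0$ in off periods. The unit is off before and after the horizon and may start in period 1; see Remark 1 for other conventions. The binary variables $x_t,v_t,w_t$ indicate that $t$ belongs to a run, is the first period of a run, and is the last period of a run.

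Divide $T$ into $m$ consecutive blocks $I_1,\dots,I_m$ whose lengths differ by at most one. Let $C_m$ be the convex hull of the vectors $(x,v,w,p,z)$ given by a schedule and by numbers
$$
z_j\ \ge \sum_{t\in I_j:\ x_t=1} f(p_t)\qquad j=1,\dots,m .
$$
The set $C_m$ is closed, being the sum of a compact set and an orthant. Linear optimization over it solves (1UC) with a separate fuel price in each block. Thus $C_n$ has one cost variable per period, and $C_1$ has a single one.

**Definition 1.** A *formulation* of a closed convex set $C$ is a representation
$$
C=\pi(Q),\qquad Q=\{\,\xi\in\mathbb R^d:\ L_i(\xi)\in K_i,\ \ i=0,\dots,M\,\}, \tag{2}
$$
where $\pi$ and the $L_i$ are affine, $K_0$ is a nonnegative orthant, and $K_1,\dots,K_M$ are closed convex cones. We say that it *has $M$ cones*. The *rank* $\rho(K)$ is $2$ if $K$ is a second-order cone, the order of the matrices if $K$ is a positive semidefinite cone, and $\dim K$ otherwise. A cone is *elementary* if it is a second-order cone or has dimension at most three.

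No bound is placed on $d$ or on the dimension of $K_0$. Any closed convex constraint on $q$ affine forms can be written with one cone of dimension at most $q+1$. Univariate perspective constraints, exponential cones and three-dimensional power cones are elementary. A formulation that also carries arc variables or start-up costs projects onto $C_m$, so our lower bounds apply to it.

We say that the ramp limits *fit below* $U$ if
$$
\Delta^+=\Delta^-<U-l\qquad\text{or}\qquad \Delta^++\Delta^-\le U-l .
$$

**Assumption 1.** The ramp limits fit below $u$.

The data of the unit are fixed as $n$ grows.

## 3. Literature review of exact formulations and of their limits

Rajan and Takriti [13] described the hull of the minimum up- and down-time constraints. Inequalities and hulls for special cases with ramping are given in [4] and, more recently, in [5, 17]. Starting from the DP algorithm of Frangioni and Gentile [7], Knueven et al. [12] and Guan et al. [11] obtained formulations of cubic size for piecewise linear costs. The perspective reformulation [8] is what allows [2] to treat nonlinear convex costs. For piecewise linear costs and equal ramp limits, [11] also gives a linear-time algorithm and a linear formulation derived from it. That construction uses a finite set of output levels, which is not available for strictly convex costs.

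Lower bounds on formulations usually start from the factorization theorem of Yannakakis [18], extended to cones by Gouveia et al. [10]. Conforti et al. [3] proved that Balas' formulation for a union of two polytopes is optimal in the worst case, as regards auxiliary variables. Fawzi [6], Averkov [1] and Saunderson [15] showed that certain convex sets have no formulation at all by small cones, or by cones with short chains of faces.

We take from [10] the factorization, and from [15] the use of chains of faces; Lemmas 1 and 3 are variants of these known tools. The use of semialgebraic selections of certificates in Section 6 is in the spirit of Scheiderer [16]. Our question differs from that of [1, 6, 15], since a formulation exists and the task is to count its cones. We are not aware of a published superlinear lower bound of this kind for (1UC).

## 4. The dynamic programming formulation

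The feasible families of runs are the source–sink paths of an acyclic graph in which each run is one arc [2, 7]. Let $y$ be a unit flow in this graph, with value $y^{hk}$ on the arc of $[h,k]$. Introduce variables $p^{hk}_t$ and $z^{hk}_t$ for $h\le t\le k$. Impose (1) on $p^{hk}$, with every constant multiplied by $y^{hk}$, and add
$$
z^{hk}_t\ \ge\ y^{hk}f(p^{hk}_t/y^{hk}), \tag{3}
$$
whose right-hand side is $0$ when $y^{hk}=0$. The variables $x,v,w,p$ are the corresponding sums over runs, and $z_j\ge\sum_{t\in I_j}\sum_{[h,k]\ni t}z^{hk}_t$. The number of constraints (3) is
$$
S_n=\sum_{\text{runs }[h,k]}(k-h+1)=\frac{n^3}{6}+O(n^2).
$$
It equals $\binom{n+2}{3}$ when $\tau^+=1$.

**Proposition 1** ([2]). *This system is a formulation of $C_m$ with $S_n$ three-dimensional cones. If $f$ is quadratic, these can be taken to be second-order cones, and $C_m$ also has a formulation with at most $m\binom{n+1}{2}$ second-order cones.*

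*Proof.* The system is convex and contains every schedule. Conversely, decompose $y$ into paths, and give each run with $y^{hk}>0$ the outputs $p^{hk}/y^{hk}$. This writes $(x,v,w,p)$ as a convex combination of schedules, whose average cost in block $j$ is at most $z_j$. For quadratic $f$, the sum of (3) over $t\in I_j\cap[h,k]$ is a single rotated second-order cone constraint. ∎

## 5. The minimum number of nonlinear constraints

### 5.1. Certificates

Fix a formulation (2) of a nonempty closed convex set $C$. An affine function is *supporting* if it is nonnegative on $C$ and vanishes somewhere on $C$.

**Lemma 1.** *There are pointed closed convex cones $G_0,\dots,G_M$ and, for every $\omega\in C$, a nonempty set of vectors $B=(B_0,\dots,B_M)$, called the lifts of $\omega$, with the following properties.*

*(i) We have $\langle A_i,B_i\rangle\ge0$ for every $A_i\in G_i$ and every lift $B$. If $Z\subseteq C$ is compact, the pairs $(\omega,B)$ with $\omega\in Z$ and $B$ a lift of $\omega$ form a compact set.*

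*(ii) Every supporting function $g$ has a certificate, that is, a vector $A\in G_0\times\dots\times G_M$ such that*
$$
g(\omega)=\sum_{i=0}^M\langle A_i,B_i\rangle\qquad\text{for all }\omega\in C\text{ and all lifts }B\text{ of }\omega. \tag{4}
$$
*The certificates of a bounded family of supporting functions form a bounded set.*

*(iii) The cone $G_0$ is polyhedral. For $i\ge1$, a strictly monotone chain of nonzero faces of $G_i$ has at most $\rho(K_i)$ members. If $K_i$ is elementary, all but countably many faces of $G_i$ are rays.*

*(iv) If all $K_i$ are semialgebraic, so are the $G_i$ and the set of pairs $(\omega,B)$.*

The proof is in the Appendix. Each term of (4) lies between $0$ and $g(\omega)$, so all terms vanish when $g(\omega)=0$. A limit of certificates is a certificate of the limit function.

**Lemma 2.** *Let $U,V\subseteq\mathbb R^q$ satisfy $|\langle a,b\rangle|\le1$ for all $a\in U$ and $b\in V$. Then there is $\kappa$ such that $|\langle a-a',b\rangle|\le\kappa\|a-a'\|$ for all $a,a'\in U$ and $b\in V$.*

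*Proof.* Expand $a-a'$ in a basis of $\operatorname{span}U$ chosen inside $U$. ∎

**Lemma 3.** *Let $i\ge1$. Suppose that $A^1,\dots,A^s\in G_i$ and lifts $B^1,\dots,B^s$ satisfy $\langle A^j,B_i^j\rangle>0$ for all $j$, and $\langle A^j,B_i^{j'}\rangle=0$ for $j'<j$. Then $s\le\rho(K_i)$.*

*Proof.* The sets $Z_j=\{A\in G_i:\langle A,B^{j'}_i\rangle=0\text{ for all }j'<j\}$ are nested faces, and $A^j\in Z_j\setminus Z_{j+1}$. Apply Lemma 1(iii) to $Z_1,\dots,Z_s$. ∎

The next lemma connects different scales. Its point is that $\eta$ does not depend on $q$, even when $g(\omega_q)\to0$.

**Lemma 4.** *Let $A$ be a certificate of $g$, and let $B^q$ be lifts of points $\omega_q$ with $g(\omega_q)>0$, for $q=1,2,\dots$ Suppose that*
$$
\liminf_{q\to\infty}\ \langle A_i,B_i^q\rangle/g(\omega_q)>0 .
$$
*Then there are $\eta>0$ and $q_0$ with the following property. If $A'$ is a certificate of a supporting function that agrees with $g$ at all the $\omega_q$, and $\|A'-A\|<\eta$, then $\langle A'_i,B^q_i\rangle>0$ for all $q\ge q_0$.*

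*Proof.* Apply Lemma 2, taking for $U$ the $i$-th components of the certificates of all supporting functions that agree with $g$ at the $\omega_q$, and $V=\{B_i^q/g(\omega_q):q\ge1\}$. ∎

### 5.2. Trajectories with tight ramps

For every integer $s$, define
$$
r_s=l+\big((s-1)\Delta^+\bmod(\Delta^++\Delta^-)\big).
$$
Each step $r_{s+1}-r_s$ equals $\Delta^+$ or $-\Delta^-$. We put $\sigma_s=+1$ in the first case and $\sigma_s=-1$ in the second. Then
$$
\sigma_s=+1\iff r_s<l+\Delta^-,\qquad\qquad \sigma_{s-1}=-1\iff r_s<l+\Delta^+ . \tag{5}
$$
If the ramp limits fit below $U$, then $r_s<U$ for all $s$. Assumption 1 is in force from now on, so $r_s<u$.

For every $\eta>0$, the set $\{s:r_s<l+\eta\}$ has bounded gaps. Indeed, either $r$ is periodic with $r_1=l$, or it is an orbit of an irrational rotation.

A run $[h,k]$ is *admissible* if $r_h<\bar l$ and $r_k<\bar u$. Choose $\delta>0$ smaller than $\Delta^++\Delta^-$, than $u-r_s$ for all $s\in T$, and than $\bar l-r_h$ and $\bar u-r_k$ for all admissible runs. We call the numbers in $(0,\delta)$ *levels*, and we put $d_t=-\sigma_{t-1}$.

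For an admissible run $[h,k]$, a period $t$ in it, and levels $\lambda,\mu$, we define two points. Both have $[h,k]$ as their only run and $z$ at its lower bound.

- $P_{hk}(\mu)$ has $p_s=r_s+\mu$ throughout the run.
- $W_{hkt}(\lambda,\mu)$ has $p_s=r_s+\lambda$ for $h\le s<t$, and $p_s=r_s+\mu$ for $t\le s\le k$.

The first is always feasible. The second is feasible when $d_t(\mu-\lambda)\ge0$.

Given a level $\lambda$ and real numbers $N_0,\dots,N_n$, define the linear functions
$$
\psi_s=p_s-(r_s+\lambda)x_s,\qquad\qquad \Phi_N=\sum_{s\in T}(N_s-N_{s-1})\,\psi_s .
$$
Since $\psi_s=0$ in off periods, $\Phi_N$ is a sum of contributions of the runs.

**Lemma 5.** *Let $[h,k]$ be a run of a schedule. Let $Y$ be a sequence with $Y_{h-1}=N_{h-1}$, $Y_k=N_k$, and $\sigma_s(N_s-Y_s)\ge0$ for $h\le s<k$. Then the contribution of the run to $\Phi_N$ is at least $\sum_{s=h}^k(Y_s-Y_{s-1})\psi_s$. Equality holds if $\psi_s=\psi_{s+1}$ whenever $h\le s<k$ and $N_s\ne Y_s$.*

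*Proof.* By summation by parts, the difference is $\sum_{s=h}^{k-1}(N_s-Y_s)(\psi_s-\psi_{s+1})$. The ramp constraints give $\sigma_s(\psi_s-\psi_{s+1})\ge0$. ∎

The following reduction handles arbitrary start-up and shut-down limits.

**Lemma 6.** *Put $\bar l'=\bar l$ if $\bar l>l$, and $\bar l'=\min\{u,l+\Delta^+\}$ otherwise. Define $\bar u'$ likewise from $\bar u$ and $\Delta^-$. For all large $n$ there are sets of periods $\mathcal H\subseteq[n/4,n/3]$ and $\mathcal E\subseteq[2n/3,3n/4]$, each of size $\Omega(n)$, with the following properties.*

*(i) For $h\in\mathcal H$ and $k\in\mathcal E$, we have $\sigma_{h-1}=-1$ and $\sigma_k=+1$, and $[h,k]$ is admissible for the unit with limits $\bar l',\bar u'$.*

*(ii) Let $C'_m$ be defined as $C_m$ for that unit, using only the schedules that consist of one run $[h,k]$ with $h\in\mathcal H$ and $k\in\mathcal E$. Every formulation of $C_m$ yields a formulation of $C'_m$ with the same cones $K_1,\dots,K_M$.*

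*Proof.* In the stated ranges, let $\mathcal H$ consist of the $h$ with $r_h<\min\{\bar l',l+\Delta^+\}$, and $\mathcal E$ of the $k$ with $r_k<\min\{\bar u',l+\Delta^-\}$. Bounded gaps give their sizes, and (5) gives (i).

Suppose first that $\bar l,\bar u>l$. Add the equations $x_{\lfloor n/2\rfloor}=1$, $v_s=0$ for $s\notin\mathcal H$, and $w_s=0$ for $s\notin\mathcal E$. They fix binary variables at their bounds, so they define a face of $C_m$, and this face is $C'_m$.

If $\bar l=l$, allow starts in $\mathcal H-1$ instead. The first output of the run is then $l$, and its only effect on the next output is the bound $\bar l'$. Deleting the first period is an affine map: subtract $v_s$ from $x_s$, $lv_s$ from $p_s$, and $f(l)\sum_{s\in I_j}v_s$ from $z_j$, and shift $v$ by one period. The case $\bar u=l$ is symmetric. ∎

### 5.3. One cost variable per period

Let $m=n$, and let $f$ be strictly convex. A level $\lambda$ is *regular* if $f$ is differentiable at $r_s+\lambda$ for all $s\in T$. All but countably many levels are regular. For a regular $\lambda$, consider the perspective cut [8]
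$$
g_t^\lambda=z_t-f(r_t+\lambda)\,x_t-f'(r_t+\lambda)\,\psi_t\ \ge\ 0 .
$$
At every point with $x_t=1$, $p_t=r_t+\mu$ and $z_t=f(p_t)$, it takes the same value $D_t(\lambda,\mu)$. This value is positive if $\mu\ne\lambda$.

**Lemma 7.** *For each $t$ there are strict total orders on the starts $\{1,\dots,t\}$ and on the ends $\{t,\dots,n\}$, both written $\prec_t$, with the following property. Let $e=(h,k,t)$, where $[h,k]$ is admissible and contains $t$, and fix a regular level $\lambda$. For all regular $\nu,\mu$ with $d_t(\nu-\lambda)\ge0$ and $d_t(\mu-\lambda)\ge0$, there is an affine function $g_e^{\nu,\mu}$, nonnegative on $C_n$, such that:*

*(a) it depends continuously on $(\nu,\mu)$, and $g_e^{\lambda,\lambda}=g^\lambda_t$;*

*(b) it agrees with $g_t^\lambda$ at all points $P_{hk}(\cdot)$;*

*(c) $g_e^{\nu,\mu}(P_{h'k}(\nu))=0$ if $h'\prec_t h$;*

*(d) $g_e^{\lambda,\mu}(P_{h'k'}(\mu))=0$ if $k'\prec_t k$, whatever $h'$ is.*

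*In (c) and (d), the runs are admissible and contain $t$.*

*Proof.* For $0\le s\le n$ put $\gamma_s=\sigma_s s$ and $\gamma'_s=\sigma_s(n-s)$. Each of the two sequences has distinct terms. Define
$$
h'\prec_t h\iff d_t\gamma_{h'-1}>d_t\gamma_{h-1},\qquad\qquad k'\prec_t k\iff d_t\gamma'_{k'}<d_t\gamma'_k .
$$
Let $\chi(h')$ and $\chi'(k')$ be the indicators of these two relations. Put
$$
a=f'(r_t+\nu)-f'(r_t+\lambda),\qquad\qquad b=f'(r_t+\mu)-f'(r_t+\lambda),
$$
so that $d_ta\ge0$ and $d_tb\ge0$. Set
$$
N_s=a\,\chi(s+1)\quad(s<t),\qquad\qquad N_s=-b\,\chi'(s)\quad(s\ge t).
$$

For $s<t$, $N_s$ is a nondecreasing function of $\gamma_s$, and $\sigma_s(\gamma_s-\gamma_{s'})>0$ whenever $s'<s$. For $s\ge t$, $N_s$ is a nondecreasing function of $\gamma'_s$, and $\sigma_s(\gamma'_s-\gamma'_{s'})>0$ whenever $s'>s$. Hence Lemma 5 applies to any run $[h',k']\ni t$, with $Y_s=N_{h'-1}$ for $s<t$ and $Y_s=N_{k'}$ for $s\ge t$. The contribution of this run to $\Phi_N$ is therefore at least
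$$
-\big(a\chi(h')+b\chi'(k')\big)\,\psi_t ,
$$
with equality at the points $P_{h'k'}(\cdot)$.

For $r_t+\lambda+\psi\in[l,u]$, write
$$
D(\psi)=f(r_t+\lambda+\psi)-f(r_t+\lambda)-f'(r_t+\lambda)\psi,\qquad D^*(c)=\max_\psi\{c\psi-D(\psi)\}.
$$
The function $D^*$ is finite, convex and nonnegative, with $D^*(0)=0$. Since $ab\ge0$, it follows that $D^*(a+b)-D^*(a)\ge D^*(b)$. Define
$$
\begin{aligned}
g_e^{\nu,\mu}={}&g_t^\lambda+\Phi_N+D^*(a)\sum_{h'\le t}\chi(h')v_{h'}+\big(D^*(a+b)-D^*(a)\big)\sum_{k'\ge t}\chi'(k')w_{k'}\\
&+n(u-l)(|a|+|b|)\Big(\sum_{h'>t}v_{h'}+\sum_{k'<t}w_{k'}\Big).
\end{aligned}
$$

A run that does not contain $t$ contributes at least $-n(u-l)(|a|+|b|)$ to $\Phi_N$, and the last term compensates for this. If no run contains $t$, then $g_t^\lambda=z_t\ge0$. If $[h',k']$ contains $t$, its contribution together with $g_t^\lambda$ is at least
$$
D(\psi_t)-(a\chi+b\chi')\psi_t+D^*(a)\chi+\big(D^*(a+b)-D^*(a)\big)\chi', \tag{6}
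$$
where $\chi=\chi(h')$ and $\chi'=\chi'(k')$. This is nonnegative for all four values of $(\chi,\chi')$. Hence $g_e^{\nu,\mu}\ge0$ on $C_n$.

At $P_{h'k'}(\cdot)$ the function equals (6). This gives (b). It also gives (c) and (d), since $D^*(a)$ is attained at $\psi=\nu-\lambda$ and $D^*(b)$ at $\psi=\mu-\lambda$. Finally, (a) holds because the derivative of a convex function is continuous on the set where it exists. ∎

**Proposition 2.** *Let $f$ be strictly convex, and let $\mathcal R$ be a set of admissible runs. Let $C\subseteq C_n$ be a closed convex set containing every schedule that consists of one run in $\mathcal R$, with $z$ at its lower bound. Put $S=\sum_{[h,k]\in\mathcal R}(k-h+1)$. Every formulation of $C$ satisfies $\sum_{i=1}^M\rho(K_i)^3\ge S$. If its cones are elementary, then $M\ge S$.*

*Proof.* We may assume that $\mathcal R\neq\emptyset$. There are $S$ triples $e=(h,k,t)$ with $[h,k]\in\mathcal R$ and $h\le t\le k$. We assign a cone to each triple, and bound the number of triples assigned to one cone.

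*Step 1: choice of the levels.* Fix a regular $\mu$, a triple $e$, and an index $i$. Let $U$ consist of the $i$-th components of the lifts of all points of $C$ with $x_t=1$, $p_t=r_t+\mu$ and $z_t=f(p_t)$. Let $V$ consist of the vectors $A_i/D_t(\lambda,\mu)$, where $\lambda\ne\mu$ is regular and $A$ is a certificate of $g_t^\lambda$. By (4), Lemma 2 applies to $U$ and $V$.

As $\lambda\to\mu$, the point $W_{hkt}(\lambda,\mu)$ tends to $P_{hk}(\mu)$. By Lemma 1(i), the distance from its lifts to the set of lifts of $P_{hk}(\mu)$ tends to zero. Hence there is $\eta(\mu)>0$ with the following property. For every triple $e$ and every regular $\lambda$ with $0<d_t(\mu-\lambda)<\eta(\mu)$, there are a lift $B$ of $P_{hk}(\mu)$ and a lift $\tilde B$ of $W_{hkt}(\lambda,\mu)$ such that
$$
|\langle A_i,B_i-\tilde B_i\rangle|\le\frac{D_t(\lambda,\mu)}{2(M+1)}\qquad\text{for all }i\text{ and all certificates }A\text{ of }g_t^\lambda. \tag{7}
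$$

Next, consider the faces
$$
Z_i^{hk}(\mu)=\{A\in G_i:\ \langle A,B_i\rangle=0\text{ for all lifts }B\text{ of }P_{hk}(\mu)\}.
$$
There is an uncountable set $\Lambda$ of regular levels such that:

1. $\operatorname{diam}\Lambda<\eta(\mu)$ for all $\mu\in\Lambda$;
2. each of the finitely many maps $Z_i^{hk}$ is constant or injective on $\Lambda$;
3. if $Z_i^{hk}$ is injective and $K_i$ is elementary, all its values on $\Lambda$ are rays.

For the first property, choose $j$ such that $\eta(\mu)>1/j$ for uncountably many $\mu$, and keep those in a suitable interval of length $1/j$. For the second, note that a map on an uncountable set has an uncountable fibre or an uncountable image, and shrink the set once for each map. For the third, remove countably many levels, using Lemma 1(iii).

All but countably many points of $\Lambda$ are limits of $\Lambda$ from both sides. Fix such a point $\lambda\in\Lambda$, and two strictly monotone sequences in $\Lambda$ converging to it, one from each side. For a triple with period $t$, we write $\mu_q$ for the sequence with $d_t(\mu_q-\lambda)>0$. Let $B^{e,q}$ and $\tilde B^{e,q}$ be the lifts given by (7) for the pair $(\lambda,\mu_q)$.

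*Step 2: the assignment.* By Lemma 7(b), the functions $g_e^{\nu,\mu}$ vanish at $P_{hk}(\lambda)$, so they are supporting. Let $A^{e,q',q}$ be a certificate of $g_e^{\mu_{q'},\mu_q}$. These vectors are bounded. After passing to a subsequence of the indices by a diagonal argument, the limits
$$
A^{e,q}=\lim_{q'\to\infty}A^{e,q',q},\qquad\qquad A^e=\lim_{q\to\infty}A^{e,q}
$$
exist for all $e$. They are certificates of $g_e^{\lambda,\mu_q}$ and of $g_t^\lambda$.

By (4), after passing to a further subsequence, each $e$ has an index $i=i(e)$ such that
$$
\langle A^e_i,B_i^{e,q}\rangle\ \ge\ D_t(\lambda,\mu_q)/(M+1)\qquad\text{for all }q .
$$
Thus $A_i^e\in Z_i^{hk}(\lambda)\setminus Z_i^{hk}(\mu_q)$. The map $Z_i^{hk}$ is not constant, so it is injective. Since $G_0$ has finitely many faces, $i(e)\ne0$.

Now apply (7), and apply Lemma 4 with $\omega_q=P_{hk}(\mu_q)$, which Lemma 7(b) allows. For all large $q$, all $q'$ large enough in terms of $q$, and all $e$, we obtain
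$$
\langle A_i^{e,q',q},B_i^{e,q'}\rangle>0,\qquad\langle A_i^{e,q},B_i^{e,q}\rangle>0,\qquad\langle A_i^{e},\tilde B_i^{e,q}\rangle>0,\qquad\text{where }i=i(e). \tag{8}
$$

*Step 3: counting.* Fix such $q,q'$ and an index $i\ge1$. Consider the triples with $i(e)=i$. We apply Lemma 3 three times.

- Take triples with the same $k$ and $t$, listed in increasing $\prec_t$-order of $h$. By Lemma 7(c), the first pairing in (8) is triangular. So there are at most $\rho(K_i)$ of them.
- Take triples with the same $t$ and distinct $k$, listed in increasing $\prec_t$-order of $k$. By Lemma 7(d), the second pairing is triangular. So at most $\rho(K_i)$ values of $k$ occur for each $t$.
- Take triples with distinct $t$, listed in decreasing order of $t$. If $t<t'$, then $g_t^\lambda$ vanishes at $W_{h'k't'}(\lambda,\cdot)$, since in period $t$ this point is off or has output $r_t+\lambda$. The third pairing is therefore triangular, and at most $\rho(K_i)$ values of $t$ occur.

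Hence at most $\rho(K_i)^3$ triples are assigned to $K_i$.

*Step 4: elementary cones.* Suppose that $K_i$ is elementary and that $i(e)=i(e')=i$ for distinct triples $e=(h,k,t)$ and $e'=(h',k',t')$. The maps $Z_i^{hk}$ and $Z_i^{h'k'}$ are then injective, and their values are rays. Up to exchanging $e$ and $e'$, there are three cases.

If $t=t'$ and $k'\prec_t k$, then for all large $q$ the nonzero vector $A_i^{e,q}$ lies in both $Z_i^{hk}(\lambda)$ and $Z_i^{h'k'}(\mu_q)$. These rays thus coincide for all large $q$, contradicting injectivity.

If $t=t'$, $k=k'$ and $h'\prec_t h$, the same argument applies to $A_i^{e,q',q}$ and $Z_i^{h'k}(\mu_{q'})$, with $q$ fixed and $q'$ large.

If $t<t'$, the nonzero vectors $A_i^e$ and $A_i^{e'}$ both lie in the ray $Z_i^{h'k'}(\lambda)$, so they are proportional. But $\langle A_i^e,\tilde B_i^{e',q}\rangle=0$ by Step 3, whereas $\langle A_i^{e'},\tilde B_i^{e',q}\rangle>0$ by (8).

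Each case is impossible, so an elementary cone receives at most one triple. ∎

We can now state the main result.

**Theorem 1.** *Let the unit satisfy Assumption 1, and let $f$ be strictly convex.*

*(i) There is $c>0$, depending only on the operational limits of the unit, such that for all large $n$ every formulation of $C_n$ satisfies*
$$
\sum_{i=1}^M\rho(K_i)^3\ \ge\ c\,n^3 .
$$
*In particular, for every fixed $\rho\ge3$, the minimum number of cones in a formulation by cones of rank at most $\rho$ is $\Theta(n^3)$.*

*(ii) If the ramp limits fit below $\min\{\bar l,\bar u\}$, then for every $n$ the minimum number of cones in a formulation of $C_n$ by elementary cones is exactly $S_n$. It is attained by the DP formulation.*

*Proof.* The upper bounds are Proposition 1. For (i), use Lemma 6 and apply Proposition 2 to $C_n'$, with $\mathcal R=\{[h,k]:h\in\mathcal H,\ k\in\mathcal E\}$. This set has $\Omega(n^2)$ runs, each of length at least $n/3$. For (ii), every run is admissible, and we apply Proposition 2 to $C_n$ with all runs. ∎

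The exponent of $\rho(K_i)$ in (i) cannot be lowered, since $C_n$ is itself a section of one cone of dimension $O(n)$.

## 6. Aggregated cost variables

When several periods share a cost variable, a cut can no longer have curvature in one period only, and Step 1 above does not apply. For quadratic costs and semialgebraic cones, which include second-order and semidefinite cones, differentiation can replace it.

We use three standard facts [9, Chapters 3, 6 and 7]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function of one variable has one-sided limits, and these depend semialgebraically on any parameters.
- A semialgebraic function on an interval is $C^2$ outside a finite set.

Let $f$ be quadratic and strictly convex. An invertible linear change of the variables reduces it to $f(p)=p^2/2$. We work with the set $C'_m$ of Lemma 6.

By (5) and bounded gaps, $\Omega(n)$ periods $t\in(n/3,2n/3]$ have $d_t=+1$. Each block has at most $2n/m$ periods. We can therefore choose a set $J$ of $\Omega(m)$ such periods, lying in distinct blocks. For $t\in J$, let $I(t)$ be its block and $z_{(t)}$ the cost variable of that block. In this section we put
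$$
g_t^\lambda=z_{(t)}-\sum_{s\in I(t)}\Big(\tfrac12(r_s+\lambda)^2x_s+(r_s+\lambda)\psi_s\Big).
$$
On schedules, $g_t^\lambda\ge\frac12\sum_{s\in I(t)}\psi_s^2$, with equality when $z$ is at its lower bound.

**Lemma 8.** *For $e=(h,k,t)\in\mathcal H\times\mathcal E\times J$, $\lambda\in(0,\delta/2)$ and $a,b\in[0,\delta/2)$, there is a supporting function $g_e^{\lambda,a,b}$ of $C'_m$ such that:*

*(a) it is continuous and semialgebraic in $(\lambda,a,b)$, and $g_e^{\lambda,0,0}=g^\lambda_t$;*

*(b) it agrees with $g_t^\lambda$ at all points $P_{hk}(\cdot)$ and $W_{hkt}(\lambda,\cdot)$;*

*(c) it vanishes at $P_{h'k}(\lambda+a)$ for $h'\in\mathcal H$ with $h'<h$;*

*(d) if $a=0$, it vanishes at $W_{h'k't}(\lambda,\lambda+b)$ for all $h'\in\mathcal H$ and all $k'\in\mathcal E$ with $k'>k$.*

*Proof.* Write $I=I(t)$ and $n_s=|I\cap[1,s]|$. Put
$$
Y'_s=a(n_k-n_s),\qquad\qquad Y''_s=-b\max\{n_s-n_{t-1},0\}.
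$$
Let $N'_s=Y'_s$ if $s<h-1$, or if $s<k$ and $\sigma_s=+1$; otherwise let $N'_s=0$. Let $N''_s=Y''_s$ if $s>k$ or $\sigma_s=-1$; otherwise let $N''_s=0$. Put $N=N'+N''$.

Recall that $\sigma_{h'-1}=-1$ for $h'\in\mathcal H$, that $\sigma_k=+1$, and that $\sigma_{t-1}=-1$. In particular, $N_k=N_{t-1}=0$. We apply Lemma 5 to three kinds of runs.

*Runs $[h',k]$ with $h'\ge h$.* Here $N_{h'-1}=0$. Inside the run, $N_s=Y'_s\ge0$ on upward steps and $N_s=Y''_s\le0$ on downward steps. Taking $Y=0$ gives $\Phi_N\ge0$, with equality at $P_{h'k}(\cdot)$ and $W_{h'kt}(\lambda,\cdot)$.

*Runs $[h',k]$ with $h'<h$.* Here $N$ agrees with $Y'$ at $h'-1$, at $k$, and on the upward steps of the run. On its downward steps, $N\le Y'$. Taking $Y=Y'$ gives $\Phi_N\ge-a\sum_{s\in I}\psi_s$. Hence
$$
g_t^\lambda+\Phi_N\ \ge\ -\tfrac12a^2\,|I\cap[h',k]|,
$$
with equality at $P_{h'k}(\lambda+a)$.

*Runs $[h',k']$ with $k'>k$, when $a=0$.* Here $N$ agrees with $Y''$ at $h'-1$, at $k'$, and on downward steps. On upward steps, $N\ge Y''$. Taking $Y=Y''$ gives $\Phi_N\ge-b\sum_{s\in I,\,s\ge t}\psi_s$. Hence
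$$
g_t^\lambda+\Phi_N\ \ge\ -\tfrac12b^2\,|I\cap[t,k']|,
$$
with equality at $W_{h'k't}(\lambda,\lambda+b)$ for every $h'\in\mathcal H$.

Now define
$$
\tilde g=g_t^\lambda+\Phi_N+\tfrac12a^2\sum_{h'\in\mathcal H,\ h'<h}|I\cap[h',k]|\,v_{h'} .
$$
Let $c_{k'}$ be the minimum of $\tilde g$ over the schedules of $C'_m$ whose run ends at $k'$, and put
$$
g_e^{\lambda,a,b}=\tilde g-\sum_{k'\in\mathcal E}c_{k'}w_{k'} .
$$
This function is nonnegative on $C'_m$. The first two cases give $c_k=0$, and hence (b) and (c). The third gives (d). Each $c_{k'}$ is a minimum over a fixed compact semialgebraic set, because $z$ may be taken at its lower bound. So it is continuous and semialgebraic in $(\lambda,a,b)$. It vanishes when $a=b=0$, which gives (a). ∎

**Theorem 2.** *Let the unit satisfy Assumption 1, and let $f$ be quadratic and strictly convex. There is $c>0$, depending only on the operational limits of the unit, such that for all large $n$ and all $1\le m\le n$, every formulation of $C_m$ by semialgebraic cones satisfies*
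$$
\sum_{i=1}^M\rho(K_i)^2\,\min\{\rho(K_i),m\}\ \ge\ c\,m\,n^2 .
$$
*In particular, the minimum number of cones in a formulation of $C_m$ by second-order cones is $\Theta(mn^2)$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, pass to $C'_m$ by Lemma 6.

*Selections.* For each triple $e\in\mathcal H\times\mathcal E\times J$, select semialgebraically a certificate $A^e(\lambda,a,b)$ of $g_e^{\lambda,a,b}$ and a lift $\tilde B^e(\lambda,\varepsilon)$ of $W_{hkt}(\lambda,\lambda+\varepsilon)$. By Lemma 1 these are bounded, so the limits
$$
A^e(\lambda,b)=\lim_{a\downarrow0}A^e(\lambda,a,b),\qquad A^e(\lambda)=\lim_{b\downarrow0}A^e(\lambda,b),\qquad B^e(\lambda)=\lim_{\varepsilon\downarrow0}\tilde B^e(\lambda,\varepsilon)
$$
exist. They are, respectively, a certificate of $g_e^{\lambda,0,b}$, a certificate of $g_t^\lambda$, and a lift of $P_{hk}(\lambda)$.

On some open interval, all the maps $\lambda\mapsto A^e(\lambda)$ and $\lambda\mapsto B^e(\lambda)$ are $C^2$. Since $G_0$ has finitely many faces, we may also assume that each face $\{A\in G_0:\langle A,B_0^e(\lambda)\rangle=0\}$ is constant there. Fix $\lambda$ in this interval.

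*The assignment.* For a triple $e$, put
$$
\varphi_i(s,\varepsilon)=\langle A_i^e(\lambda+s),\tilde B_i^e(\lambda,\varepsilon)\rangle\ \ge\ 0 .
$$
With $m_1=|I(t)\cap[h,t-1]|$ and $m_2=|I(t)\cap[t,k]|\ge1$, identity (4) reads
$$
\sum_{i=0}^M\varphi_i(s,\varepsilon)=\tfrac12m_1s^2+\tfrac12m_2(s-\varepsilon)^2 .
$$
The derivative of this sum with respect to $s$, at $s=0$, is $-m_2\varepsilon$. Hence there are a sequence $\varepsilon_q\downarrow0$, common to all triples, and indices $i=i(e)$ such that
$$
\partial_s\varphi_i(0,\varepsilon_q)\le-\frac{\varepsilon_q}{M+1},\qquad\qquad \frac{\varphi_i(0,\varepsilon_q)}{\varepsilon_q^2}\to\alpha
$$
for some $\alpha\in[0,m_2/2]$ depending on $e$.

Let $\beta=\frac12\langle (A_i^e)''(\lambda),B_i^e(\lambda)\rangle$. Fix $\theta>0$, expand $\varphi_i(\theta\varepsilon_q,\varepsilon_q)\ge0$ to second order in its first argument, divide by $\varepsilon_q^2$, and let $q\to\infty$. This gives
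$$
\alpha-\frac{\theta}{M+1}+\beta\theta^2\ \ge\ 0\qquad\text{for all }\theta>0 .
$$
Small $\theta$ forces $\alpha>0$, and large $\theta$ forces $\beta>0$.

The function $\lambda'\mapsto\langle A_i^e(\lambda'),B_i^e(\lambda+\varepsilon)\rangle$ is nonnegative and vanishes at $\lambda'=\lambda+\varepsilon$. Its derivative therefore vanishes there too, and Taylor's formula gives
$$
\langle A_i^e(\lambda),B_i^e(\lambda+\varepsilon)\rangle=(\beta+o(1))\,\varepsilon^2 .
$$
This is positive for small $\varepsilon>0$, while $\langle A_i^e(\lambda),B_i^e(\lambda)\rangle=0$. By the choice of the interval, $i(e)\ne0$.

The values of $g_t^\lambda$ at $W_{hkt}(\lambda,\lambda+\varepsilon_q)$ and at $P_{hk}(\lambda+\varepsilon_q)$ are positive constants times $\varepsilon_q^2$. Since $\alpha,\beta>0$, Lemma 4 applies to both sequences of points. Take $b=\varepsilon_q$ with $q$ large, and then $a=\varepsilon_{q'}$ with $q'$ large. By Lemma 8(b), for every $e$ and $i=i(e)$,
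$$
\langle A_i^e(\lambda,a,b),B_i^e(\lambda+a)\rangle>0,\qquad\langle A_i^e(\lambda,b),\tilde B_i^e(\lambda,b)\rangle>0,\qquad\langle A_i^e(\lambda),\tilde B_i^e(\lambda,b)\rangle>0 .
$$

*Counting.* Apply Lemma 3 to the triples assigned to $K_i$, using these three pairings in turn.

- For fixed $k$ and $t$, list the values of $h$ in increasing order. By Lemma 8(c), there are at most $\rho(K_i)$.
- For fixed $t$, take one triple for each value of $k$, in decreasing order. By Lemma 8(d), there are at most $\rho(K_i)$.
- Take one triple for each value of $t$, in decreasing order. If $t<t'$ are in $J$, the block $I(t)$ ends before $t'$, so $g_t^\lambda$ vanishes at $W_{h'k't'}(\lambda,\lambda+b)$. Hence there are at most $\rho(K_i)$ values of $t$, and trivially at most $m$.

There are $|\mathcal H|\,|\mathcal E|\,|J|=\Omega(mn^2)$ triples in all, which proves the bound. ∎

Theorem 2 applies to the two smaller models of [2]. The $p_t$-model has $n$ perspective terms, and the Start-Up model has $O(n^2)$. Under the hypotheses of the theorem and for large $n$, no finite set of additional variables and linear constraints makes the former describe $C_1$. Nor can such additions make the latter describe $C_m$, once $m$ exceeds a constant depending on the unit.

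**Remark 1.** The bounds in Theorems 1(i) and 2 use only runs within one period of $[n/4,3n/4]$. They therefore remain valid if the unit may stay on at the end of the horizon, and for any fixed initial state from which it can be shut down. It suffices to restrict to a face on which the initial run, if any, and its outputs are fixed, and to subtract them together with their cost.

## 7. Conclusions

For units satisfying Assumption 1, the DP formulation of [2] has the smallest possible order of nonlinear constraints in two settings. The first is strictly convex costs with one cost variable per period, against all cones of bounded rank. The second is strictly convex quadratic costs at every level of aggregation, against second-order cones. In the first setting, when the ramp limits also fit below the start-up and shut-down limits, no formulation by elementary cones saves even one constraint.

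Two questions are left open. With a single cost variable and quadratic costs we have determined the number of second-order cones, but not the total size of the best second-order cone formulation, which lies between $\Omega(n^2)$ and $O(n^3)$. Moreover, our arguments use arbitrarily small perturbations, so they give no bound for formulations that only approximate the hull.

## Appendix: Proof of Lemma 1

Choose $\xi^0$ in the relative interior of $Q$. Let $F_i$ be the face of $K_i$ that has $L_i(\xi^0)$ in its relative interior. Since $L_i(\xi^0)$ is in the relative interior of $L_i(Q)$, we have $L_i(Q)\subseteq F_i$ [14, Theorem 18.1]. Thus
$$
Q=\{\xi\in\operatorname{aff}Q:\ L_i(\xi)\in F_i\text{ for all }i\}.
$$
Each $L_i$ maps $\operatorname{aff}Q$ into $\operatorname{span}F_i$, and within these spaces the system is strictly feasible. Let $F_i^*$ be the dual of $F_i$ in $\operatorname{span}F_i$. It is pointed.

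Let $G_i$ consist of the $A_i\in F_i^*$ for which some affine function $g$ satisfies $\langle A_i,L_i(\xi)\rangle\le g(\pi(\xi))$ on $Q$. This is a convex cone. If a sum of two elements of $F_i^*$ lies in $G_i$, both of them do. Hence $G_i$ is a face of $F_i^*$, and in particular it is closed.

Let $B_i(\xi)$ be the orthogonal projection of $L_i(\xi)$ onto $\operatorname{span}G_i$. Call $B$ a lift of $\omega$ if $(\omega,B)$ is in the closure of $\{(\pi(\xi),B(\xi)):\xi\in Q\}$. Every point of $C$ has a lift.

(i) Nonnegativity passes to the closure. A basis of $\operatorname{span}G_i$ chosen inside $G_i$ shows that $\|B(\xi)\|\le\kappa(1+\|\pi(\xi)\|)$ on $Q$, for some constant $\kappa$. This gives compactness.

(ii) If $g$ is supporting, the minimum of $g\circ\pi$ on $Q$ is zero and is attained. By conic duality under strict feasibility, there are $A_i\in F_i^*$ with $g\circ\pi=\sum_i\langle A_i,L_i\rangle$ on $\operatorname{aff}Q$. Each term is at most $g\circ\pi$ on $Q$, so $A_i\in G_i$. We may therefore replace $L_i(\xi)$ by $B_i(\xi)$, and (4) follows by continuity. Every certificate satisfies $\langle A_i,L_i(\xi^0)\rangle\le g(\pi(\xi^0))$. This bounds $\|A_i\|$, because $L_i(\xi^0)$ is in the relative interior of $F_i$.

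(iii) Faces and duals of polyhedral cones are polyhedral. A face of a second-order cone is $\{0\}$, a ray, or the whole cone. A face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order. All these cones are self-dual, which gives the claims for them. In the remaining case, $\dim G_i\le\dim K_i$, and dimension increases strictly along a chain of faces. Finally, a pointed three-dimensional cone has at most countably many two-dimensional faces, since a compact planar convex set has at most countably many edges.

(iv) A face of a cone is its intersection with a subspace. Such intersections, duals, affine images and closures all preserve semialgebraicity. ∎
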